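# Long proofs without interference: exponential lower bounds for dynamic entailments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rebola-Pardo recently introduced an interference-free proof system for SAT solving whose lines are constraints annotated with programs. It simulates DSR refutations, and hence extended resolution. We prove unconditional exponential lower bounds for this system as a calculus of entailments. Our main example is a pair of DSR derivations of length $O(n)$ from one 3-CNF formula, whose programs and conclusions have no variable in common. Both conclusions hold after any interleaving of the two programs. Yet for every interleaving, a proof of this fact checked by unit propagation needs $2^n$ lemmas, even with new variables and pseudo-Boolean constraints. This is tight up to a factor of 4. We then add a frame rule, which makes such compositions cheap. For entailments over a basic class of programs, a superpolynomial lower bound for the extended system would imply either $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ or a superpolynomial lower bound for extended resolution. Our lower bounds concern goals with prescribed programs, and not refutations of CNF formulas.

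## 1 Introduction

Proof formats such as DRAT, DSR [2] and WSR [3] owe their short proofs to reasoning without loss of generality. The price is *interference* [4]: the correctness of a step depends on the entire current formula, so proofs produced separately are hard to combine.

Rebola-Pardo [1] removes interference by recording the transformations behind these steps. A line $\varepsilon.C$ says that the constraint $C$ holds after running the program $\varepsilon$, called its *context*. The resulting *dynamic proofs* are monotone and compositional, and they simulate DSR and WSR refutations. They are also meant to go beyond refutations and certify arbitrary entailments between such lines, with distributed and incremental solving as motivation.

In this work we show that the guarantee of short proofs does not extend to entailments. Composition in [1] gathers the conclusions of two proofs, but leaves each under its own context. To use them together they must be brought under a common one, and this can be exponentially expensive. All our lower bounds allow arbitrary new variables and auxiliary programs.

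- There are two DSR derivations of length $O(n)$, with variable-disjoint contexts and conclusions, such that deriving both conclusions under any interleaving of the contexts takes $\Theta(2^n)$ lemmas. This holds for clauses and for pseudo-Boolean constraints, under unit propagation. With any other conflict detection, $\Omega(2^{n/2})$ lemmas or conflict checks are needed (Theorem 5).
- Prefixing a goal with one assignment to variables that it does not mention can make its clausal proofs exponentially long, even if each conflict check may use any resolution refutation of subexponential size (Theorem 7).
- Even with unlimited time for conflict detection, some family of polynomial-time evaluable constraints gives polynomial-size proofs of all valid entailments if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$. With parity constraints alone the system is incomplete (Corollary 9).
- One additional interference-free rule makes parallel composition cheap. For a basic class of programs that includes all DSR/WSR contexts, it also simulates extended resolution with witnessing circuits (Proposition 10 and Theorem 14).

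We know of no earlier exponential lower bound for the system of [1]. Recent work on interference-based formats gives simulations: DRAT and DSR are equivalent even without new variables [5], and parameterized lemmas embed into DRAT [6]. Neither concerns prescribed programs.

Our method is a form of feasible interpolation [7]. The closest results extract CNF interpolants from resolution proofs that respect a partial order on variables [8], generalizing [9]. In our setting no order is imposed, and the full power of extended resolution is available within each context. Exponential bounds on the number of implied clauses needed by unit propagation appear in [10], and we use Jeroslow's bound for parity [11]. It is well known in program verification that equivalent interleavings may need very different assertions [12]. Our additional rule adapts the rule of constancy [13] and the auxiliary variable rule of Owicki and Gries [14]. The consequence we draw from it follows the pattern of Beyersdorff and Pich for QBF systems [15].

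## 2 Preliminaries

We follow the notation of [1], writing $[\,]$ for the empty list. A *substitution* $\sigma$ maps variables to literals, including $\top$ and $\bot$, and moves finitely many variables. The assignment $I\circ\sigma$ satisfies $x$ iff $I\models\sigma(x)$.

### 2.1 Constraints and programs

The framework is parameterized by a family of *static constraints*. This family contains the literals and is closed under negations $\overline C$ and reducts $C|_\sigma$, where $I\models C|_\sigma$ iff $I\circ\sigma\models C$. The *clausal* family consists of clauses and cubes. Both are special cases of *pseudo-Boolean (PB)* constraints, which are linear inequalities with arbitrary integer coefficients.

The second parameter is *conflict detection*, a sound and monotone test for unsatisfiability that recognizes $\{\bot\}$ and $\{C,\overline C\}$. We call the formulas it recognizes *conflicting*. The standard choice is *unit propagation (UP)*. It maintains a set of literals and adds any literal entailed by that set together with a single constraint. It reports a conflict when a single constraint is inconsistent with the set. A clause $C$ is *RUP* over $F$ if UP finds a conflict in $F\cup\{\overline C\}$.

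A *program* is a list of *items*, executed in order. We give the semantics through *paths*, which are pairs $(P,\sigma)$ of a set of tests and a substitution.

- The assignment $\langle\sigma\rangle$ has the path $(\emptyset,\sigma)$.
- The test $T?$ has the path $(\{T\},\mathrm{id})$.
- The choice $\varepsilon_1\sqcup\varepsilon_2$ has the paths of $\varepsilon_1$ and those of $\varepsilon_2$.
- The branch $\nabla(T:\varepsilon_1\parallel\varepsilon_0)$ has the paths of $T?\,\varepsilon_1$ and those of $\overline T?\,\varepsilon_0$. We omit $\varepsilon_0$ if it is empty.
- The program $[\,]$ has the path $(\emptyset,\mathrm{id})$. The program $\lambda\,\varepsilon$ has a path $(P\cup Q|_\sigma,\ \sigma\circ\tau)$ for every path $(P,\sigma)$ of $\lambda$ and every path $(Q,\tau)$ of $\varepsilon$.

A *dynamic constraint* $\varepsilon.C$ holds under $I$ if $I\circ\sigma\models C$ for all paths $(P,\sigma)$ of $\varepsilon$ with $I\models P$. We identify $[\,].C$ with $C$ and put $\delta.(\varepsilon.C)=(\delta\varepsilon).C$. A *dynamic formula* $\Gamma$ is a finite set of dynamic constraints. Its static part is $\Gamma{\downarrow}$, and $\Gamma@\varepsilon=\{\Phi:\varepsilon.\Phi\in\Gamma\}$. We often use *necessitation*: if $\Gamma\models\Delta$, then $\varepsilon.\Gamma\models\varepsilon.\Delta$.

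### 2.2 Dynamic proofs

The judgement $\pi:\Gamma\vdash\Delta$, with *database* $\Gamma$ and *goals* $\Delta$, is defined in [1] by four rules.

- $\mathbf{qed}:\Gamma\vdash\Delta$ if $\Gamma{\downarrow}\cup P\cup\{\overline{C|_\sigma}\}$ is conflicting for every $\varepsilon.C\in\Delta$ and every path $(P,\sigma)$ of $\varepsilon$.
- $\mathbf{elim}\ \pi:\Gamma\vdash\Delta$ if every $C\in\Delta{\downarrow}$ passes the unfolding check described below, and $\pi:\Gamma\cup\Delta{\downarrow}\vdash\Delta\setminus\Delta{\downarrow}$.
- $(\mathbf{lem}\ \Theta,\rho)\,\pi:\Gamma\vdash\Delta$ if $\rho:\Gamma\vdash\Theta$ and $\pi:\Gamma\cup\Theta\vdash\Delta\setminus\Theta$.
- $(\mathbf{ctx}\ \varepsilon,\rho)\,\pi:\Gamma\vdash\Delta$ if $\rho:\Gamma@\varepsilon\vdash\Delta@\varepsilon$ and $\pi:\Gamma\cup N\vdash\Delta\setminus N$, where $N=\varepsilon.(\Delta@\varepsilon)$.

The unfolding check rewrites the database into static cases. An assignment is applied to the rest of its constraint, and a choice contributes both alternatives. The constraint $T?.\Phi$ splits into the cases $\{T,\Phi\}$ and $\{\overline T\}$. A branch splits into $\{T,\varepsilon_1.\Phi\}$ and $\{\overline T,\varepsilon_0.\Phi\}$. Every final case must be conflicting once $\overline C$ is added.

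We have resolved two misprints in [1] as its surrounding text requires. The reduct of a test or branch passes the substitution on to the rest of the program, and $\mathbf{ctx}$ discharges the goals $N$. The system is sound, and a proof remains valid when premises are added [1].

The *location* of an instruction is the concatenation of the programs in the $\mathbf{ctx}$ instructions that enclose it. If $(\mathbf{lem}\ \Theta,\rho)$ occurs at location $\beta$, the members of $\beta.\Theta$ are *lemmas* of the proof. We use two measures:

- $L(\pi)$ is the number of lemmas, which is at most the size of $\pi$.
- $B(\pi)\ge1$ is the largest number of paths of a goal checked by a $\mathbf{qed}$. Each such path costs one conflict check.

A family of proofs is *efficient* if both its size and its total number of conflict checks are polynomial. When counting checks, we let $\mathbf{elim}$ name the dynamic premises it unfolds. By monotonicity, such hints prove nothing new.

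Refutations of CNF formulas cannot give size lower bounds. Any unsatisfiable formula over $x_1,\dots,x_n$ is refuted through the single lemma $\nabla(x_1:[\,])\cdots\nabla(x_n:[\,]).\bot$, at the cost of exponentially many checks. Ruling out efficient refutations would give lower bounds for extended resolution, by the simulation in [1]. We therefore turn to entailments.

### 2.3 Parallel composition as a hurdle

A DSR derivation deletes clauses, adds RUP clauses, and adds SR clauses. A clause $C$ is SR over $F$ upon $\sigma$ if UP finds a conflict in $\{\overline{C|_\sigma}\}$ and in $F\cup\{\overline C,\overline{D|_\sigma}\}$ for all $D\in F$. The *context* of a derivation has one item $\lambda=\nabla(\overline C:\langle\sigma\rangle)$ for each SR step.

A derivation from $F$ with context $\varepsilon$ and final formula $A$ yields an efficient proof of $F\vdash\varepsilon.A$, as in [1]. A RUP step becomes $(\mathbf{lem}\ C,\mathbf{qed})$. An SR step with resulting formula $F_1$ becomes $(\mathbf{lem}\ \lambda.F_1,\mathbf{qed})$, and the translation continues inside $\mathbf{ctx}\ \lambda$.

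Fix $n\geq1$. Let $F$ consist of the unit clause $w$ and the direct CNF encodings of
$$x_i\oplus z_i\oplus z_{i+1}=0\quad(0\le i\le n),\qquad z_0\oplus z_{n+1}=0 .$$
Thus $F$ entails $x_0\oplus\dots\oplus x_n=0$. Let $\tau$ map $w,z_0,\dots,z_{n+1}$ to $\bot$, and for $1\le i\le n$ let $\sigma_i=\{x_i\mapsto\bot,\ x_0\mapsto\neg x_0\}$. Define
$$\mu=\nabla(w:\langle\tau\rangle),\qquad\lambda_i=\nabla(x_i:\langle\sigma_i\rangle).$$
The item $\mu$ erases the $z_j$, and $\lambda_1\cdots\lambda_n$ accumulates the parity of the $x_i$ in $x_0$. Using primes for a copy over disjoint variables, put
$$G=F\cup F',\qquad\varepsilon=\mu'\,\lambda_1\cdots\lambda_n,\qquad\varepsilon'=\mu\,\lambda'_1\cdots\lambda'_n .$$

**Lemma 1.** *There are DSR derivations from $G$ with $O(n)$ steps, with contexts $\varepsilon$ and $\varepsilon'$, and with final formulas $\{\neg x_0\}$ and $\{\neg x_0'\}$, respectively.*

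*Proof.* By symmetry we describe only the first. Delete $F'$, add $\neg w'$ upon $\tau'$, and delete it again. Let $A_i$ encode $x_0\oplus z_0\oplus z_i=0$, so that $A_1\subseteq F$. For $i=1,\dots,n$ do the following.

1. Add the eight clauses $A_i^+$ of $x_0\oplus x_i\oplus z_0\oplus z_{i+1}=0$. They are RUP over $A_i$ and the $i$-th equation of $F$, by propagating $z_i$. Delete those two equations.
2. Add $\neg x_i$ upon $\sigma_i$. Only clauses $D\in A_i^+$ are changed by $\sigma_i$. If $D$ contains $\neg x_i$, then $D|_{\sigma_i}$ contains $\top$. Otherwise $x_i$ and $\overline{D|_{\sigma_i}}$ together falsify a clause of $A_i^+$.
3. Add $A_{i+1}$ by RUP, and delete $A_i^+$ and $\neg x_i$.

From $A_{n+1}$ and $z_0\oplus z_{n+1}=0$, add $\neg x_0\vee z_0$ and then $\neg x_0$ by RUP. Delete everything else. ∎

So $G\vdash\varepsilon.\neg x_0$ and $G\vdash\varepsilon'.\neg x'_0$ have efficient proofs, and these two goals have no variable in common. An *interleaving* of $\varepsilon$ and $\varepsilon'$ is a merge of the two lists that preserves the order of each. All interleavings $\delta$ compute the same function, and they satisfy
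$$G\models\delta.\{\neg x_0,\neg x_0'\}.\tag{1}$$
This is what two solvers working in parallel would establish in order to continue from their combined result. We will see that it is hard to prove for every $\delta$.

## 3 Lower bounds for dynamic proofs

A proof may open any number of auxiliary contexts and run extended resolution in each of them. We first isolate the part of this work that can affect a given goal, and then count.

### 3.1 What crosses into a context

Fix a proof $\pi:\Gamma\vdash\Delta$. An *introduction* of $\pi$ is a triple $(\beta,H,\Phi)$ such that some $\mathbf{qed}$ at location $\beta$ has $H$ as its static database and $\Phi$ among its goals. In particular, $H\models\Phi$.

**Lemma 2.** *If $(\beta,H,\Phi)$ is an introduction and $C\in H$, then $\Gamma\models\beta.C$. Moreover, $\beta.C$ is a lemma of $\pi$ or belongs to $\Gamma\cup\Delta$.*

*Proof.* Consider an instruction at location $\beta$ with database $\Gamma_1$ and goals $\Delta_1$. We claim that $\Gamma\models\beta.\Gamma_1$, and that $\beta.(\Gamma_1\cup\Delta_1)$ consists of lemmas and members of $\Gamma\cup\Delta$. This holds initially. It is preserved on entering a context $\gamma$, because $\beta\gamma.(\Theta@\gamma)\subseteq\beta.\Theta$ for every $\Theta$. Every new goal is listed in a $\mathbf{lem}$ instruction. Every constraint added to a database is a former goal, and it is entailed by that database by soundness. Necessitation completes the induction. ∎

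For a nonempty program $\alpha$, define the constraints that *cross into* $\alpha$ as
$$\mathrm{cr}_\alpha(\pi)=\{\Psi:\ \alpha.\Psi=\beta.\Phi\text{ for some introduction }(\beta,H,\Phi)\text{ where }\beta\text{ is a proper prefix of }\alpha\}.$$

**Lemma 3.** *$(\Gamma@\alpha)\cup\mathrm{cr}_\alpha(\pi)\models\Delta@\alpha$.*

*Proof.* We use induction on $\pi$, for all $\Gamma$, $\Delta$ and nonempty $\alpha$. If $\pi=\mathbf{qed}$, then $\Delta@\alpha\subseteq\mathrm{cr}_\alpha(\pi)$.

Otherwise the first instruction derives a set $N$, and the rest of $\pi$ proves $\Gamma\cup N\vdash\Delta\setminus N$. By the induction hypothesis for the rest, it suffices to show $(\Gamma@\alpha)\cup\mathrm{cr}_\alpha(\pi)\models N@\alpha$.

For $\mathbf{elim}$, the set $N$ is static, so $N@\alpha=\emptyset$. For $(\mathbf{lem}\ N,\rho)$, apply the induction hypothesis to $\rho$. For $(\mathbf{ctx}\ \gamma,\rho)$ we have $N=\gamma.(\Delta@\gamma)$, and there are three cases.

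- If $\gamma=\alpha\gamma_1$, then $N@\alpha=\gamma_1.(\Delta@\gamma)$. By soundness of $\rho$ and necessitation, this follows from $\gamma_1.(\Gamma@\gamma)\subseteq\Gamma@\alpha$.
- If $\alpha=\gamma\alpha_1$ with $\alpha_1$ nonempty, then $N@\alpha=(\Delta@\gamma)@\alpha_1$. Apply the induction hypothesis to $\rho$ and $\alpha_1$, noting that $\mathrm{cr}_{\alpha_1}(\rho)\subseteq\mathrm{cr}_\alpha(\pi)$.
- Otherwise $N@\alpha=\emptyset$. ∎

### 3.2 Every interleaving is hard

Call a Boolean vector *even* or *odd* according to its number of ones. The next fact is due to Jeroslow [11].

**Lemma 4.** *A halfspace that contains no even Boolean vector contains at most one Boolean vector.*

*Proof.* Suppose it contains odd vectors $a\neq b$. Flip in both a coordinate where they differ. The two resulting vectors are even and sum to $a+b$, so one of them lies in the halfspace. ∎

**Theorem 5.** *Let $\delta$ be any interleaving of $\varepsilon$ and $\varepsilon'$, and let $\pi$ be a proof of (1) over clausal or PB constraints.*

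1. *If conflict detection is UP, then $L(\pi)\ge2^n$. Moreover, there is such a proof, over clauses, with $2^{n+2}$ lemmas.*
2. *For any conflict detection, $(L(\pi)+1)\cdot B(\pi)\ge2^n$.*

*Proof.* The first item of $\delta$ is $\mu$ or $\mu'$. By symmetry, assume $\delta=\mu\,\delta_1$.

For $a\in\{0,1\}^{n+1}$, let $I_a$ set $(x_0,\dots,x_n)=a$ and $w=w'=1$, and set all other variables, including new ones, to $0$. A *variant* of $I_a$ is an assignment that differs from it at most on $z_0,\dots,z_{n+1}$. We use three facts:

- The item $\mu$ sends all variants of $I_a$ to the same assignment $J_a=I_a\circ\tau$.
- If $a$ is even, then two variants of $I_a$ satisfy $G$, and they disagree on every $z_j$.
- If $a$ is odd, then $J_a\not\models\delta_1.\neg x_0$.

*Part 1.* Call a static constraint *active at $a$* if some literal over the $z_j$ is true in all variants of $I_a$ that satisfy the constraint. This includes the case where no variant satisfies it.

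We first show that UP finds no conflict in a formula with no constraint active at $a$. Assume inductively that the literals propagated so far hold in all variants of $I_a$. Each constraint $C$ is satisfied by some variant, so it causes no conflict. If $C$ propagates $l$, then $l$ holds in all variants satisfying $C$. Hence $l$ is not over the $z_j$, and so it holds in all variants.

Next, a PB constraint $C$ entailed by $G$ is active at no more than one vector. Fixing the remaining variables as in $I_a$, write $C$ as $c\cdot x+d\cdot z\ge b$. It is active at $a$ exactly when
$$c\cdot a<b-\min_l\ \max\{d\cdot z: z\not\models l\},$$
where $l$ ranges over the literals of the $z_j$. This defines a halfspace. By the second fact it contains no even vector, so Lemma 4 applies. The clauses of $G$ are never active, since each of them is true in all variants or contains two distinct variables $z_j$.

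Now let $a$ be odd. Since $G@\mu=\emptyset$, Lemma 3 and the third fact give some $\gamma.C\in\mathrm{cr}_\mu(\pi)$ that is false under $J_a$. It comes from an introduction $([\,],H,\mu\gamma.C)$. Choose a path $(P,\sigma)$ of $\gamma$ with $J_a\models P$ and $J_a\circ\sigma\not\models C$. The corresponding $\mathbf{qed}$ finds a conflict in
$$H\cup\{w\}\cup P|_\tau\cup\{\overline{C|_{\tau\circ\sigma}}\}.\tag{2}$$
All variants of $I_a$ satisfy the constraints displayed after $H$, so none of these is active at $a$. Therefore some member of $H$ is active at $a$. It is not a premise, and no goal is static, so by Lemma 2 it is a lemma entailed by $G$. The $2^n$ odd vectors thus require $2^n$ different lemmas.

For the upper bound, let $D_a$ be the clause falsified exactly by $x=a$. For each odd $a$, derive $D_a\vee z_0$ and then $D_a$ by RUP. Do the same for the primed variables. A final $\mathbf{qed}$ succeeds, because the tests on any path of $\delta$, together with a negated goal, falsify some $D_a$ or $D'_a$.

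*Part 2.* Choose $k$ with $2^k\le B(\pi)<2^{k+1}$. We may assume $k<n$. Let $\alpha$ be the prefix of $\delta$ that ends with $\lambda_{k+1}$. Every program extending $\alpha$ has at least $2^{k+1}$ paths. Hence no introduction with empty location contributes to $\mathrm{cr}_\alpha(\pi)$.

For a prefix $\beta$ of $\delta$, let $I_a^\beta$ be the unique result of running $\beta$ on $I_a$. If $a$ is odd, Lemma 3 gives a member of $\mathrm{cr}_\alpha(\pi)$ that is false under $I_a^\alpha$. It comes from an introduction $(\beta,H,\Phi)$, where $\beta$ is a nonempty proper prefix of $\alpha$ and $I_a^\beta\not\models\Phi$. Since $H\models\Phi$, some $C\in H$ is false under $I_a^\beta$. By Lemma 2, $\beta.C$ is a lemma entailed by $G$. We charge $a$ to this lemma.

The prefix $\beta$ contains exactly the unprimed items $\mu,\lambda_1,\dots,\lambda_j$ for some $j\le k$. The assignment $I_a^\beta$ gives $(x_0,x_{j+1},\dots,x_n)$ the value
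$$f(a)=(a_0\oplus\dots\oplus a_j,\ a_{j+1},\dots,a_n),$$
and its other values do not depend on $a$. The map $f$ is onto $\{0,1\}^{n-j+1}$, is $2^j$-to-one, and preserves parity. For even $a$, the assignment $I_a^\beta$ is also the result of running $\beta$ on a model of $G$, so it satisfies $C$. By Lemma 4, $C$ fails for at most one value of $f(a)$. Each lemma is therefore charged at most $2^j\le B(\pi)$ times. ∎

In [1], a stronger rule is considered and set aside as impractical: a $\mathbf{qed}$ that also unfolds dynamic premises. It does not give efficient clausal proofs either.

**Proposition 6.** *With this stronger rule and any conflict detection, the conflict checks of a clausal proof of (1) have total size $2^{\Omega(\sqrt n)}$.*

*Proof.* Lemma 3 still holds, since its proof uses nothing about the $\mathbf{qed}$ check except soundness. Assume again that $\delta$ starts with $\mu$. As in Lemma 2, $G\models\mu.\mathrm{cr}_\mu(\pi)$. Hence $a$ is odd iff $J_a\not\models\mathrm{cr}_\mu(\pi)$. This happens iff $J_a$ satisfies $P\cup\{\overline{C|_\sigma}\}$ for some $\gamma.C\in\mathrm{cr}_\mu(\pi)$ and some path $(P,\sigma)$ of $\gamma$. We have written parity as a disjunction of CNF formulas, each obtained by restricting part of a conflict check. Depth-three circuits for parity have size $2^{\Omega(\sqrt n)}$ [16]. ∎

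### 3.3 Stronger conflict detection

The first part of Theorem 5 exploits that UP cannot split on $z_0$. With a different formula, a size bound holds even when conflicts are detected by resolution, as in a CDCL solver. Here we read cubes as sets of unit clauses.

**Theorem 7.** *There is $c>0$ such that for infinitely many $n$ there are a CNF formula $K$, an assignment item $\langle\tau\rangle$ and a dynamic clause $\Phi$, all of size $O(n)$, with the following properties.*

1. *$\langle\tau\rangle$ and $\Phi$ have no variable in common, and $K\models\langle\tau\rangle.\Phi$.*
2. *$K\vdash\Phi$ has an efficient clausal proof under UP.*
3. *Under any conflict detection, every clausal proof of $K\vdash\langle\tau\rangle.\Phi$ has at least $2^{cn}$ lemmas, or performs a conflict check on a formula whose resolution refutations all have at least $2^{cn}$ clauses.*

*Proof.* For some $h>0$ and infinitely many $n$ there is a 3-regular graph on $\{1,\dots,n\}$ in which every set of $k\le n/2$ vertices has at least $hk$ outgoing edges [17]. Take $n$ large. Let $K$ encode the equations
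$$x_v=\bigoplus_{e\ni v}(z_e\oplus z'_e)\qquad(1\le v\le n),$$
and let $\tau$ map all the edge variables $z_e,z_e'$ to $\bot$. Write $u:=l\oplus y$ for the item $\nabla(y:\langle u\mapsto\overline l\rangle\parallel\langle u\mapsto l\rangle)$. With $p_0=\bot$, put
$$\Phi=(p_1:=p_0\oplus x_1)\cdots(p_n:=p_{n-1}\oplus x_n).\neg p_n .$$
This constraint says that $x$ is even, which gives property 1.

*Property 2.* If $u$ is fresh, then $\mathbf{qed}$ derives, under the item $u:=l\oplus y$, the current clauses together with those of $u=l\oplus y$. We can then enter the item with $\mathbf{ctx}$. Enter the items of $\Phi$ in this way.

Enumerate the $3n$ edge variables, and enter $O(n^2)$ further items defining variables $s_{i,j}$. Here $s_{i,j}$ is the parity of those among the first $j$ edge variables whose edge leaves $\{1,\dots,i\}$. By induction on $j$, derive that $s_{i,j}\oplus s_{i-1,j}$ is the parity of those among the first $j$ whose edge meets $i$; there are at most six of these. By induction on $i$, derive $p_i=s_{i,3n}$, and finally $\neg p_n$. Each step involves boundedly many variables, so it takes boundedly many RUP lemmas. The additional items do not change $p_n$, so $\mathbf{elim}$ removes them one at a time with two checks each.

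*Property 3.* Suppose $L(\pi)<2^{n/3-1}$. Consider the constraints in the static databases of introductions with empty location. By Lemma 2 they are premises or lemmas, and they are entailed by $K$. Since $K$ entails no literal except $\top$, we may disregard cubes and tautologies.

Call such a clause *wide* if it contains at least $n/3$ of the $x_v$. Wide clauses are lemmas. A random odd $a\in\{0,1\}^n$ falsifies all the $x$-literals of a wide clause with probability at most $2^{1-n/3}$. So we can fix an odd $a$ that satisfies every wide clause. A clause that is not wide is entailed by fewer than $n/3$ equations, namely those of the $x_v$ it contains. Indeed, the other equations can be satisfied by changing variables $x_v$ outside the clause.

Let $I_a$ set $x=a$ and everything else to $0$. As in the derivation of (2), Lemma 3 gives a conflict check on a formula $H\cup Q$. Here $H$ is one of the databases above, while $Q$ contains no edge variables and is true under $I_a$. Suppose this formula has a resolution refutation with fewer than $(4/3)^{hn/3}$ clauses. Restrict all variables other than the edge variables according to $I_a$. This removes $Q$ and the wide clauses.

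We finish with the standard restriction and width arguments [18, 19]. For each edge, choose one of its two variables at random and give it a random value. A clause involving $m$ edges survives with probability at most $(3/4)^m$. So some outcome leaves a refutation in which every clause has fewer than $hn/3$ variables. The equations now form an unsatisfiable Tseitin system with one variable per edge.

Let $r(D)$ be the least number of these equations that entail $D$. Initial clauses have $r<n/3$, the measure is subadditive under resolution, and $r(\bot)=n$ because the graph is connected. So some clause $D$ has $n/3\le r(D)<2n/3$. Let $U$ be a corresponding set of $r(D)$ vertices, and let $e$ leave $U$ at $v\in U$. By minimality, some assignment falsifies $D$ and satisfies the equations of $U\setminus\{v\}$, and it must violate that of $v$. Flipping the variable of $e$ satisfies all the equations of $U$, and hence $D$. Thus $D$ contains the variable of every edge leaving $U$. There are at least $hn/3$ such edges, a contradiction. ∎

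### 3.4 Stronger constraints

One might instead enlarge the family of constraints. With dynamic premises, we can say precisely how much this helps.

**Theorem 8.** *Fix any constraint family and conflict detection.*

1. *Suppose that no item starts both a context in $\Gamma$ and a context in $\Delta$. For every $\pi:\Gamma\vdash\Delta$ there is a static formula $H$ with $\Gamma\models H\models\Delta$, consisting of lemmas of $\pi$ and members of $\Gamma\cup\Delta$.*
2. *If conflict detection is complete, $H$ is static and $\Gamma\models H\models\Delta$, then $(\mathbf{lem}\ H,\mathbf{elim}\ \mathbf{qed})\ \mathbf{qed}$ proves $\Gamma\vdash\Delta$.*

*Proof.* Let $H$ be the union of $\Delta{\downarrow}$ and the static databases of all introductions with empty location. By Lemma 2 and soundness, $H$ has the required form and $\Gamma\models H$. If the item $\lambda$ starts a context in $\Delta$, then $\Gamma@\lambda=\emptyset$. Lemma 3 and necessitation give $H\models\lambda.\mathrm{cr}_\lambda(\pi)\models\lambda.(\Delta@\lambda)$. This proves the first part. For the second, paths and unfolding express the semantics exactly, so every formula checked is unsatisfiable. ∎

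**Corollary 9.**

1. *There are valid entailments of size $O(n)$ that need $2^n$ lemmas under any conflict detection, even if clausal, PB and parity constraints are all allowed. Over parity constraints alone they have no proof.*
2. *$\mathsf{NP}\subseteq\mathsf{P/poly}$ holds if and only if, for some polynomial-time evaluable constraint family containing the literals and some conflict detection of unrestricted running time, all valid entailments have polynomial-size proofs.*

*Proof.* Let $\Phi$ have a nonempty context, and let $u$ be a fresh variable. By Theorem 8, every proof of $\Phi\vdash\langle u\mapsto\top\rangle.\Phi$ contains static lemmas whose conjunction is equivalent to $\Phi$.

For the first part take $\Phi=w?\,\lambda_1\cdots\lambda_n.\neg x_0$, which fails exactly when $w=1$ and $x$ is odd. A parity constraint entailed by $\Phi$ holds on at least three quarters of all assignments, so it is a tautology. By Lemma 4, an entailed PB constraint excludes at most one of the $2^n$ assignments $I_a$ with $a$ odd from the proof of Theorem 5.

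For the second part, suppose short proofs exist. Let $\Phi=\gamma.\bot$, where $\gamma$ first runs $\langle y_i\mapsto\bot\rangle\sqcup\langle y_i\mapsto\top\rangle$ for $1\le i\le n$. It then runs $(\neg s_D)?\sqcup l_1?\sqcup l_2?\sqcup l_3?$ for every clause $D=l_1\vee l_2\vee l_3$ over the $y_i$. Then $\Phi$ holds iff the clauses selected by the variables $s_D$ are unsatisfiable. An equivalent static formula of polynomial size gives polynomial-size circuits for 3-SAT.

Conversely, take circuits as constraints, with complete conflict detection. Deciding $I\models\Gamma$ is in $\mathsf{coNP}$. So if $\mathsf{NP}\subseteq\mathsf{P/poly}$, then $\Gamma$ is equivalent to one circuit of polynomial size, and the second part of Theorem 8 applies. ∎

## 4 A frame rule for dynamic proofs

Each hard entailment above places an irrelevant item in front of a constraint. We now add a rule for doing so, and show that it achieves much more than repairing these examples. Throughout this section constraints are clausal and conflict detection is UP.

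### 4.1 Short proofs for parallel composition

A program *writes* a variable if one of its substitutions moves it. A dynamic constraint *mentions* the variables in its tests, its branch conditions and its final constraint, and those on either side of its non-identical mappings. Its truth depends only on these variables. We say that $\gamma$ *avoids* $\Phi$ if $\gamma$ writes no variable that $\Phi$ mentions.

The *framed system* has one additional rule. We have $(\mathbf{frm}\ \Phi,\Psi)\,\pi:\Gamma\vdash\Delta$ if $\Phi\in\Gamma$, if $\pi:\Gamma\cup\{\Psi\}\vdash\Delta\setminus\{\Psi\}$, and if one of the following holds:

- $\Psi=\gamma.\Phi$, where $\gamma$ avoids $\Phi$.
- $\Phi=\gamma.\Psi$, where $\gamma$ avoids $\Psi$ and contains no test item $T?$ at any depth.

The first case is sound because $\gamma$ preserves the truth of $\Phi$. The second also uses that a program without test items always has an execution. The side conditions concern only $\Phi$ and $\Psi$, and can be checked in polynomial time. In particular, proofs still remain valid when premises are added.

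**Proposition 10.** *Let $\varepsilon_2$ avoid $\varepsilon_1.C$, and let $\delta$ be an interleaving of $\varepsilon_1$ and $\varepsilon_2$ with $m$ items. Then $\varepsilon_1.C\vdash\delta.C$ has an efficient framed proof with $O(m+1)$ instructions.*

*Proof.* If $\delta$ is empty, use $\mathbf{qed}$. Otherwise let $\lambda$ be its first item. If $\lambda$ comes from $\varepsilon_2$, first derive $\lambda\varepsilon_1.C$ by $\mathbf{frm}$. In both cases, enter $\mathbf{ctx}\ \lambda$ and continue by induction. ∎

Together with Lemma 1, this gives efficient framed proofs of (1). The entailments of Theorem 7 and of the first part of Corollary 9 need only one $\mathbf{frm}$ instruction each.

### 4.2 Short proofs from witnessing circuits

Call an item *simple* if it has one of the forms
$$\langle\sigma\rangle,\qquad T?,\qquad\langle\sigma\rangle\sqcup\langle\tau\rangle,\qquad\nabla(T:\langle\sigma\rangle\parallel\langle\tau\rangle),\qquad\nabla(T:\langle\sigma\rangle).$$
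A constraint $\lambda_1\cdots\lambda_m.C$ is *simple* if its items are simple and $C$ is a clause. This covers all DSR/WSR contexts, as well as nondeterministic and partial programs.

Fix simple premises $\Gamma$ and a simple goal $\Psi$, and let $X$ be a nonempty tuple of variables that includes all those they mention. We write $C(Y)$ or $\Phi(Y)$ for the result of renaming $X$ to a tuple $Y$. Similarly, $\sigma[Y]$ is the tuple $(\sigma(x))_{x\in X}$ after this renaming. The formula $[Y=Z]$ has two binary clauses per coordinate. For a set of clauses $A$, put $\neg e\vee A=\{\neg e\vee D:D\in A\}$.

For a path $p=(P,\sigma)$ of a simple item $\lambda$, let
$$R_p(Y,Z)=P(Y)\cup[Z=\sigma[Y]],$$
with cubes split into unit clauses. Let $R_\lambda=R_p$ if $p$ is the only path of $\lambda$. If there are two paths $p$ and $q$, let $R_\lambda=\{D\vee D':D\in R_p,\ D'\in R_q\}$. Thus $R_\lambda$ is the transition relation of $\lambda$ in CNF. For $\Phi=\lambda_1\cdots\lambda_m.C$, define
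$$\mathrm{Run}_\Phi(Y_0,\dots,Y_m)=\bigcup_{i=1}^mR_{\lambda_i}(Y_{i-1},Y_i),\qquad\mathrm{Fail}_\Phi=\mathrm{Run}_\Phi\cup\{\overline l:l\in C(Y_m)\}.$$

An *extended resolution (ER) derivation* is a list of RUP steps and extension steps. An extension step adds the clauses of $u\leftrightarrow Q$ for a cube $Q$ and a fresh variable $u$.

A *certificate* for $\Gamma\models\Psi$, where $\Psi=\lambda_1\cdots\lambda_m.C$, is an ER derivation from $\mathrm{Run}_\Psi(Y_0,\dots,Y_m)$ of the clauses
$$\neg e_\Phi\vee\mathrm{Fail}_\Phi(Y_0,\vec Z_\Phi)\quad(\Phi\in\Gamma),\qquad\quad C(Y_m)\vee\bigvee_{\Phi\in\Gamma}e_\Phi .$$
No variable of the $Y_i$ counts as fresh. For each $\Phi$, the variable $e_\Phi$ and the variables in $Y_0$ and in the list of tuples $\vec Z_\Phi$ are distinct. Informally, a certificate computes a failing execution of some premise from a failing execution of the goal, and proves in ER that this computation is correct.

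We simulate certificates in three steps. One judgement *reduces* to another if any framed proof of the latter yields a framed proof of the former, with an additive overhead in size and checks that is polynomial in the two judgements.

**Lemma 11.** *Let $E$ be the clauses of $u\leftrightarrow Q$, where $u$ is not mentioned in $\Gamma$, $\Delta$ or the cube $Q$. Then $\Gamma\vdash\Delta$ reduces to $\Gamma\cup E\vdash\Delta$.*

*Proof.* Let $\gamma=\nabla(Q:\langle u\mapsto\top\rangle\parallel\langle u\mapsto\bot\rangle)$. Derive $\gamma.\Gamma$ by $\mathbf{frm}$ and $\gamma.E$ by $\mathbf{qed}$. Derive the lemmas $\gamma.\Delta$ by running the given proof inside $\mathbf{ctx}\ \gamma$. Then remove $\gamma$ by $\mathbf{frm}$. ∎

The second step records the execution of the goal in fresh variables.

**Lemma 12.** *Suppose $\Theta$ does not mention $X$, the tuple $Y_0$ is disjoint from $X$, and $Y_1,\dots,Y_m$ are fresh. Then $\Theta\cup[X=Y_0]\vdash\Psi$ reduces to $\Theta\cup\mathrm{Run}_\Psi(Y_0,\dots,Y_m)\vdash C(Y_m)$.*

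*Proof.* If $m=0$, then $C$ is RUP over $C(Y_0)$ and $[X=Y_0]$.

Otherwise, derive $\lambda_1.\Theta$ by $\mathbf{frm}$ and $\lambda_1.R_{\lambda_1}(Y_0,X)$ by $\mathbf{qed}$. To see that the latter succeeds on a path $p=(P,\sigma)$, note that each goal clause contains a clause $D\in R_p(Y_0,X)$. If $D$ comes from $P(Y_0)$, its negation propagates through $[X=Y_0]$ and falsifies the test. Otherwise $\overline{D|_\sigma}$ contains $\bot$ or falsifies a clause of $[X=Y_0]$.

Enter $\mathbf{ctx}\ \lambda_1$, introduce $[X=Y_1]$ by Lemma 11, and derive $R_{\lambda_1}(Y_0,Y_1)$ by RUP. These last clauses do not mention $X$. Add them to $\Theta$ and continue by induction. ∎

The third step refutes a recorded failing execution of a premise.

**Lemma 13.** *Let $\Phi$ be a simple constraint over $X$ with $m$ items, and let $e,Z_0,\dots,Z_m$ consist of distinct variables outside $X$. There is an efficient framed proof of*
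$$\{\Phi\}\ \cup\ (\neg e\vee[X=Z_0])\ \cup\ (\neg e\vee\mathrm{Fail}_\Phi(Z_0,\dots,Z_m))\ \vdash\ \neg e .$$

*Proof.* If $m=0$, then $\neg e$ is RUP. Otherwise write $\Phi=\lambda.\Phi_1$. Let $D_1,\dots,D_k$ be the clauses of $\neg e\vee[X=Z_1]$, and put $\gamma=D_1?\cdots D_k?$.

We first derive the lemma $\lambda\gamma.\neg e$. Frame the clauses $\neg e\vee\mathrm{Fail}_{\Phi_1}(Z_1,\dots,Z_m)$ into $\lambda$, and enter $\mathbf{ctx}\ \lambda$. There, frame these clauses and $\Phi_1$ into $\gamma$, which writes nothing, and derive each $\gamma.D_j$ by $\mathbf{qed}$. Inside $\mathbf{ctx}\ \gamma$, the induction hypothesis gives $\neg e$.

Now apply $\mathbf{elim}$ with goal $\neg e$, unfolding only $\lambda\gamma.\neg e$. There are $O(k^2)$ cases. Each check assumes $e$, which activates $[X=Z_0]$ and $R_\lambda(Z_0,Z_1)$. Cases that contain $\neg e$ are conflicting. In any other case, each path $p=(P,\sigma)$ of $\lambda$ is in one of two situations.

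- The case contains some $\overline{D_j|_\sigma}$. Then propagation through $[X=Z_0]$ reaches a conflict or falsifies a clause of $R_p(Z_0,Z_1)$.
- The case contains the negation of the test of $p$. Either the test or its negation is a cube, so UP would reach a conflict if the clauses $R_p(Z_0,Z_1)$ were present.

If $\lambda$ has one path, we are done. If it has two, at least one of them, say $p$, is in the first situation. Once a clause $D\in R_p$ is falsified, the clauses $D\vee D'$ of $R_\lambda$ propagate as the clauses $D'$ of the other path. This gives a conflict, whichever situation that path is in.

The induction hypothesis was used once, so the proof is efficient. ∎

**Theorem 14.** *Let $\Gamma$ and $\Psi$ be simple. Every certificate for $\Gamma\models\Psi$ yields a framed proof of $\Gamma\vdash\Psi$ whose size and number of checks are polynomial in the sizes of the entailment and the certificate.*

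*Proof.* Let $X'$ be a fresh copy of $X$, and rename the certificate so that it uses neither tuple. We first prove
$$\Gamma(X)\cup[X=Y_0]\cup[X'=Y_0]\ \vdash\ \Psi(X').\tag{3}$$
The formula $\Gamma(X)\cup[X=Y_0]$ does not mention $X'$. So by Lemma 12 we may assume $\mathrm{Run}_\Psi(Y_0,\dots,Y_m)$ and aim for $C(Y_m)$. Replay the certificate, using Lemma 11 for its extension steps. For each $\Phi\in\Gamma$, derive $\neg e_\Phi\vee[X=Y_0]$ by RUP, and then $\neg e_\Phi$ by Lemma 13. Now $C(Y_m)$ is RUP, which proves (3).

To prove $\Gamma\vdash\Psi$, introduce $[X=Y_0]$ and $[X'=Y_0]$ by Lemma 11. Each entailment $\Phi\models\Phi$ has a trivial certificate. It takes $\vec Z_\Phi$ to be the given execution, and defines $e_\Phi$ as the negation of the final clause at the last tuple. So (3) yields the lemma $\Phi(X')$ for each $\Phi\in\Gamma$. Finally, apply (3) to the given certificate with the roles of $X$ and $X'$ exchanged. ∎

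**Corollary 15.** *If $\mathsf{NP}\subseteq\mathsf{P/poly}$ and ER is polynomially bounded, then all valid entailments between formulas of simple constraints have efficient framed proofs.*

*Proof.* We treat each goal $\Psi$ separately. By the first assumption and the self-reducibility of SAT, a polynomial-size circuit computes from $Y_0$ values $\vec Z_\Phi$ satisfying $\mathrm{Fail}_\Phi(Y_0,\vec Z_\Phi)$ whenever they exist. Define these values by extension steps, and define $e_\Phi$ as the truth value of that formula.

All the clauses required of a certificate are entailed by $\mathrm{Run}_\Psi$ and these definitions. For the last one, note that if $C(Y_m)$ is false, then $\Psi$ fails at $Y_0$, and hence so does some $\Phi\in\Gamma$.

By the second assumption, the negation of each required clause $D$ has a polynomial-size ER refutation from these premises. Adding the literals of $D$ to its RUP steps turns it into a derivation of $D$. Theorem 14 now applies. ∎

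## 5 Conclusion

Dynamic proofs are unaffected by additional premises, but they can be badly affected by additional program items. By Lemma 3, whatever a proof learns outside a context must enter it through a $\mathbf{qed}$ check against static constraints, and extension variables introduced in other contexts cannot follow. As a result, two independent derivations can be exponentially hard to interleave. Pseudo-Boolean constraints and stronger conflict detection do not make those proofs efficient.

The frame rule removes this obstacle while keeping the system interference-free. The entailments of Theorems 5 and 7 are simple, so the original system has unconditional exponential lower bounds on that class. By Corollary 15, any superpolynomial lower bound on the same class for the framed system would prove $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ or a superpolynomial lower bound for extended resolution.

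### 5.1 Future work

Our bounds depend on the context of the goal being prescribed. Theorem 5 covers every interleaving, but not every program that computes the same function. We do not know whether two independent derivations can be hard to compose under all equivalent programs.

The proofs built in Theorem 14 use polynomially many new variables, while those of Proposition 10 use none. It would be useful to know how strong the framed system remains when new variables are limited.
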